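# Right-Hand Sides of the Same Shape: Universality and the Complexity of Minkowski Decomposition

Claude

*Autonomous unpublished manuscript*

The right-hand sides which give a polytope $Ax\ge b$ a fixed shape form a cone, on which Jeroslow's formulation of a union is exact. Modulo translations, its closure is the cone of weak Minkowski summands of the polytope. For rational data we determine which cones occur, up to linear isomorphism and polynomial size. Every nonzero pointed rational polyhedral cone occurs, already for a box cut by one inequality $\sum x_i\le N$. Deciding whether a polytope given by inequalities is Minkowski indecomposable is NP-complete. If auxiliary variables are allowed, the problem is PSPACE-complete, and deciding whether two polytopes so given have a common summand other than a point is EXPTIME-complete.

Key words: formulation, Minkowski sum, type cone, polymatroid, computational complexity

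Fix an $m\times n$ matrix $A$, with nonzero rows $a_i$, such that $Ax\ge0$ implies $x=0$. Write $P(b)=\{x\mid Ax\ge b\}$. Right-hand sides $b^{(1)},\dots,b^{(t)}$ determine two polytopes:

$$Q=\operatorname{conv}\bigcup_h P(b^{(h)}),\qquad T=\bigcup\Big\{P\big(\textstyle\sum\lambda_hb^{(h)}\big)\ \Big|\ \lambda\ge0,\ \sum\lambda_h=1\Big\}.$$

Jeroslow [1] asked when $Q=T$, so that one copy of $A$ is enough to represent $Q$. Blair [2] showed that this holds when the polytopes have the same shape, meaning the same feasible bases, and that deciding $Q=T$ is NP-hard. See [3, 4, 5] for later work. A modeler who wants to use the shape condition faces two further questions. What can the set of right-hand sides of a given shape look like? Can one tell whether it contains anything besides rescalings and translations?

Both are old questions in another language. Meyer [6] and McMullen [7] identified this set with a cone of Minkowski summands (Theorem 1 below). The second question asks whether the polytope is decomposable.

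We answer the first question by a representation theorem (Theorem 2). The cones which occur are exactly those whose constraints are generated by a small Boolean circuit, and all of them occur for the matrix in Blair's hardness proof, scaled to be totally unimodular. It follows that indecomposability is NP-complete (Theorem 3), that every pointed rational polyhedral cone is isomorphic to a face of a cone of polymatroids (Theorem 4), and that the shape condition has no small linear or semidefinite formulation (Theorem 5). With auxiliary variables we obtain cones of exponential dimension (Theorem 6). Indecomposability then becomes PSPACE-complete (Theorem 7), and the existence of a common summand is EXPTIME-complete (Theorem 8).

Criteria for indecomposability have been developed from [8] to the recent [9, 10], and summand cones have been computed for special classes such as products of simplices [11]. When the vertices are listed, decomposability is decidable in polynomial time from linear equations on the edge lengths. We know of no earlier determination of its complexity for the other two kinds of input. The hardness results in [2, 12] concern polytopes which are all given in advance, and the one in [13] comes from requiring integral summands. The closest universality theorem we know is Kühne's [14], that every rational hyperplane arrangement is a minor of an arrangement of subset sums. Here we must produce a single cell, with no extra dimensions or facets, in size which may be logarithmic in the number of its facets.

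In statements about computation, all data are rational and written in binary.

**Definitions.** We call $b$ *tight* if every row is active at some point of $P(b)$. Any feasible $b$ can be made tight by linear programming, without changing $P(b)$.

For tight $b$, let $E(b)$ be the linear space of those $b'$ such that, for each vertex $v$ of $P(b)$, the system

$$a_ix=b'_i\quad\text{for all rows } i \text{ active at } v$$

has a solution. This solution is unique and linear in $b'$, and we call it $v'$. Define

$$D(b)=\{b'\in E(b)\mid v'\in P(b')\text{ for every vertex }v\text{ of }P(b)\}.$$

A polytope $R$ is a *summand* of $P$ if $P=R+R'$ for some polytope $R'$. It is a *weak summand* if it is a summand of $\mu P$ for some $\mu>0$. The weak summands, modulo translations, form a cone $\Sigma(P)$ under Minkowski addition. $P$ is *indecomposable* if every summand is a translate of a nonnegative multiple of $P$, that is, if $\dim\Sigma(P)\le1$. An *isomorphism* of cones is a bijection preserving sums and nonnegative multiples.

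THEOREM 1 ([6, 7]; for (iii) compare [2, 3, 4]). *Let $b$ be tight.*

*(i) Every member of $D(b)$ is tight, and $b'\mapsto P(b')$ is an isomorphism from $D(b)$ onto the weak summands of $P(b)$.*

*(ii) $\dim\Sigma(P(b))=\dim E(b)-n$.*

*(iii) If all $b^{(h)}\in D(b)$, then $Q=T$. Conversely, suppose the $b^{(h)}$ are tight and $Q=T$ holds however the $P(b^{(h)})$ are separately translated. Then all $b^{(h)}$ lie in $D(\bar b)$, where $\bar b$ is their average.*

PROOF: Let $b'\in D(b)$. If the vertex $v$ minimizes $cx$ on $P(b)$, then $c$ is a nonnegative combination of rows active at $v$, so $v'$ minimizes $cx$ on $P(b')$. Hence $P(b')$ is the convex hull of the $v'$, and the map is additive. Every row is active at some $v'$, so $b'$ is tight and the map is injective.

$D(b)$ contains a neighborhood of $b$ in $E(b)$. Thus $\mu b-b'\in D(b)$ for large $\mu$, and $P(b')$ is a weak summand. Conversely, let $\mu P(b)=R+R'$ and put $b'_i=\min_Ra_ix$. For a vertex $v$, write $\mu v=p+p'$ with $p\in R$, $p'\in R'$. Each row active at $v$ is minimized on $R$ at $p$. So $b'\in D(b)$ and $v'=p$, which gives $P(b')=R$. Translations correspond to adding vectors $Ax$ to $b'$. This proves (i) and (ii).

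The first part of (iii) follows from additivity. For the second, fix $c\ne0$ and translate each polytope so that $cx$ has minimum $0$ on it. Then $cx\ge0$ on $T$. Undoing the translations, the minimum of $cx$ on $P(\bar b)$ is at least the average of the minima on the $P(b^{(h)})$. Since $P(\bar b)$ contains the Minkowski average of these polytopes, it equals that average. So $\bar b$ is tight and (i) applies. Q. E. D.

When $P(b)$ has full dimension, $D(b)$ is the closure of the set of right-hand sides with the same shape as $b$ in Blair's sense. Points of its relative interior have the same active sets as $b$, hence the same feasible bases. Conversely, let $b'$ have the same feasible bases. Suppose row $i\notin I$ is active at the vertex with basis $I$, and write $a_i=\sum_{j\in I}y_ja_j$. Some $y_j>0$, since row $i$ is not an implicit equation. Feasibility of $I$ and of $I-j+i$ for $b'$ then gives $b'_i=\sum y_jb'_j$. So $b'\in D(b)$.

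We will need to know what one additional inequality does to $D(b)$. Say that a number $\alpha'$ *conforms to* $\alpha$ if $\alpha'$ is zero or has the same sign as $\alpha$. Only zero conforms to zero.

LEMMA 1. *Let $X=P(b)$ and $P=X\cap\{x\mid ax\le\beta\}$, both descriptions being tight. Let $b'\in D(b)$. Then $(b',\beta')$ belongs to the cone $D$ for $P$ if and only if $av'-\beta'$ conforms to $av-\beta$ for every vertex $v$ of $X$.*

PROOF: Let $[v,w]$ be an edge of $X$. The rows active along it define a face of $P(b')$, which by Theorem 1 is a summand of a multiple of $[v,w]$. So this face is $[v',w']$, and $w'-v'$ is a nonnegative multiple of $w-v$.

The vertices of $P$ are of two kinds. A vertex $v$ of $X$ with $av\le\beta$ imposes $av'\le\beta'$, with equality if $av=\beta$. The point where the hyperplane crosses an edge with $av<\beta<aw$ imposes $av'\le\beta'\le aw'$. Conformity implies all these requirements.

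For the converse, it remains to consider $v$ with $av>\beta$. Follow edges from $v$ along which $ax$ decreases, until first $ax\le\beta$. On the corresponding path in $P(b')$, $ax$ does not increase. By the requirements above, it is at least $\beta'$ at one of the last two points. Hence $av'\ge\beta'$. Q. E. D.

For $0<u_i\le N\le\sum u_i$, define

$$K(u,N)=\{x\mid 0\le x\le u,\ \textstyle\sum x_i\le N\}.$$

This description is tight. Its matrix is totally unimodular and depends only on $n$. We remove translations by keeping the lower bounds at $0$. The vertex $0$ then requires $u'\ge0$. Writing $u(S)=\sum_{i\in S}u_i$, Lemma 1 identifies $\Sigma(K(u,N))$ with

$$W(u,N)=\{(u',N')\mid u'\ge0,\ \ u'(S)-N'\text{ conforms to }u(S)-N\text{ for all }S\}.$$

Cones of this kind appear in coefficient reduction [15] and in the study of extreme set functions [16]. Call $S$ a *tie* if $u(S)=N$.

**Example 1.** Let $u=(1,1,1)$ and $N=2$. The three pairs are ties, which forces $u'_i=N'/2$. Thus $K(u,N)$ is indecomposable.

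**Example 2.** Keep $u$ and let $N=3/2$. The conditions are $u'_i\le N'\le u'_j+u'_k$ for all $i$ and all $j\ne k$. The section $N'=1$ is a bipyramid with vertices

$$(1,1,1),\quad(1,1,0),\quad(1,0,1),\quad(0,1,1),\quad(\tfrac12,\tfrac12,\tfrac12).$$

So ties give equations and other subsets give inequalities. The usual reductions to the knapsack problem can put chosen constraints among these. The difficulty is to remove the freedom in all the auxiliary weights, while making the constraints from all other subsets redundant. We start from the usual reduction. The *size* of a Boolean circuit counts its gates and its input and output bits.

LEMMA 2. *Given a circuit of size $\gamma$ with $p$ output bits, one can compute in polynomial time positive integers $w_1,\dots,w_q,M$, of $O(\gamma)$ bits and with $p\le q=O(\gamma)$, such that the outputs are exactly the vectors $(z_1,\dots,z_p)$ for which $wz=M$ has a 0–1 solution $z$.*

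PROOF: Use only NAND gates, with distinct gates for the output bits, and discard unused inputs. A gate $c$ with inputs $a,b$ is correctly evaluated exactly when $z_a+z_b+2z_c+z'_c=3$ for some $z'_c\in\{0,1\}$. Each left side lies between 0 and 5. Multiply these equations by distinct powers of 6 and add. Q. E. D.

**Definition.** Let $\Gamma$ be a circuit whose outputs are vectors $s\in Z^k$, written with signs and binary digits. Let $\theta^*\in R^k$ be rational and strictly positive. They define the *succinct cone*

$$C=\{\theta\ge0\mid s\theta\text{ conforms to }s\theta^*\text{ for every output }s\text{ of }\Gamma\}.$$

Every nonzero pointed rational polyhedral cone is isomorphic to a succinct cone. Indeed, the slacks of its facets map it onto the intersection of an orthant with a subspace. Let $\Gamma$ list equations for the subspace, and take $\theta^*$ in the relative interior. In general, however, $C$ may have exponentially many facets in the size of $\Gamma$.

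THEOREM 2. *Given a succinct cone $C$ whose circuit has size $\gamma$, one can compute in polynomial time integers $u_1,\dots,u_n,N$, with $n=O(\gamma)$, such that $\Sigma(K(u,N))$ is isomorphic to $C$. Conversely, given inequalities for a polytope $P$ of positive dimension, one can compute in polynomial time a succinct cone isomorphic to $\Sigma(P)$.*

PROOF: We first replace large coefficients by repeated doubling, as in [17]. Let the entries of the outputs have $r$ binary digits. Let $\Lambda$ be the set of triples $(j,a,c)$ with $1\le j\le k$, $0\le a<r$, $c\in\{1,2\}$. Put

$$g_{j,a,c}(\theta)=2^a\theta_j,\qquad \tau(\theta)=2\sum_{e\in\Lambda}g_e(\theta).$$

Scale $\theta^*$ so that $\tau(\theta^*)=1$, and let $g^*=g(\theta^*)$. List the following pairs $(U,V)$ of disjoint subsets of $\Lambda$:

(a) $U=V=\emptyset$.

(b) $U=\{(j,a,1)\}$, $V=\{(j,a,2)\}$.

(c) $U=\{(j,a,1),(j,a,2)\}$, $V=\{(j,a+1,1)\}$, for $a<r-1$.

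(d) For each $s$ which is an output or a unit vector, take the triples $(j,a,1)$ such that digit $a$ of $|s_j|$ is 1. Put them in $U$ if $s_j>0$ and in $V$ if $s_j<0$.

For $g=g(\theta)$, the difference $g(U)-g(V)$ is zero in (a)–(c) and is $s\theta$ in (d). Therefore:

$(*)$ A vector $g'$ equals $g(\theta)$ for some $\theta\in C$ if and only if $g'(U)-g'(V)$ conforms to $g^*(U)-g^*(V)$ for every listed pair.

The knapsack has four kinds of items.

*Twins.* There are two items for each $e\in\Lambda$, forming a set $\Pi$. Let $\mathcal F$ consist of those $F\subseteq\Pi$ which, for some listed pair, contain both twins for $e\in U$, neither for $e\in V$, and exactly one for every other $e$. These sets are the outputs of a circuit of size $O(\gamma)$. Its input selects the type of pair, an input for $\Gamma$ or an index in unary, and a twin for each $e$. Malformed inputs select (a).

*Gate items.* Lemma 2 supplies further items, positive integer weights $w_i$ for these and the twins, and a target $M$. The members of $\mathcal F$ are exactly the sets $S\cap\Pi$, where $S$ consists of twins and gate items and $w(S)=M$.

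*Rulers.* Let $H=2^\rho$ be the least power of 2 exceeding the total weight so far. Then $H>M$ and $\rho=O(\gamma)$. Add $\rho+3$ items with $w_i=H$, and three items with $w_i=H+2^a$ for each $0\le a<\rho$. Put $N=(\rho+2)H$.

*The switch.* This is one more item $\sigma$.

There are $n=O(\gamma)$ items. Define a linear map $\Phi(\theta)=(u',N')$ as follows, with $\tau=\tau(\theta)$:

$$
\begin{aligned}
u'_i&=\tau w_i+g_e(\theta)&&\text{for each twin }i\text{ belonging to }e,\\
u'_i&=\tau w_i&&\text{for gate items and rulers},\\
u'_\sigma&=\tau\,(N-M-\tfrac12),\qquad N'=\tau N.
\end{aligned}
$$

The map is injective, since $N'$ determines $\tau$ and the twins then determine $\theta$. Let $(u,N)=\Phi(\theta^*)$. We have $0<u_i\le N<\sum u_i$. We show that $W(u,N)=\Phi(C)$. Denominators can be cleared afterwards without changing $W$.

First let $\theta\in C$ be nonzero, scaled so that $\tau=1$, and let $(u',N)=\Phi(\theta)$. Clearly $u'\ge0$. Take any set $S$ of items, and let $F=S\cap\Pi$ and $f=u'(F)-w(F)$. Then $0\le f\le1$.

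If $\sigma\notin S$, then

$$u'(S)-N=\big(w(S)-N\big)+f.$$

When $F$ is $\emptyset$ or $\Pi$, this does not depend on $\theta$. Otherwise its value at $\theta^*$ lies strictly between two consecutive integers, and its value at $\theta$ lies in the closed interval between them. In both cases it conforms to $u(S)-N$.

If $\sigma\in S$, then

$$u'(S)-N=\big(w(S-\sigma)-M\big)+\big(f-\tfrac12\big).$$

If the first term is nonzero, it decides the sign. If it is zero, $S$ contains no ruler, because rulers weigh more than $M$. Then $F\in\mathcal F$, and $f-\frac12=g(U)-g(V)$ for a listed pair. This conforms by $(*)$. Hence $\Phi(C)\subseteq W(u,N)$.

Now let $(u',N')\in W(u,N)$, so that $u'(S)=N'$ for every tie $S$. Any $\rho+2$ of the rulers of weight $H$ form a tie. So these rulers have a common value of $u'$, which we write as $\tau H$, and $N'=\tau N$.

For $0\le a<\rho$, another tie consists of any two rulers of weight $H+2^a$, one of weight $H+2^{a'}$ for each $a<a'<\rho$, and $a$ rulers of weight $H$. Varying the first two shows that $u'$ is the same on all three rulers of weight $H+2^a$. Downward induction on $a$ now gives $u'_i=\tau w_i$ for every ruler.

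For each integer $1\le j\le H$, some set of rulers weighs $N-j$. To find it, take one ruler of weight $H+2^a$ for each term $2^a$ in the binary expansion of $H-j$, and add rulers of weight $H$ until there are $\rho+1$ in all. So any single gate item can be completed to a tie by rulers. The same holds for the whole set $\Pi$, since $u(\Pi)=w(\Pi)+1\le H$. Therefore

$$u'_i=\tau w_i\ \text{ for every gate item},\qquad u'(\Pi)=\tau w(\Pi)+\tau.$$

Put $f'_i=u'_i-\tau w_i$ for $i\in\Pi$, and $\beta=\tau(N-M)-u'_\sigma$. For $F\in\mathcal F$, add gate items to $F$ to reach $w$-weight $M$, and then add $\sigma$. The resulting set $S$ has

$$u'(S)-N'=f'(F)-\beta,\qquad u(S)-N=g^*(U)-g^*(V).$$

By (a), $f'(F)=\beta$ whenever $F$ contains exactly one twin for each $e$. So the twins of $e$ have a common value $g'_e$ of $f'$, and $\beta=\sum g'_e=\tau/2$. For a general $F\in\mathcal F$ we then have $f'(F)-\beta=g'(U)-g'(V)$. By $(*)$, $g'=g(\theta)$ with $\theta\in C$. It follows that $\tau=\tau(\theta)$ and $(u',N')=\Phi(\theta)$.

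For the converse, make $b$ tight and translate a vertex $v_0$ to the origin. Remove translations by requiring $v'_0=0$. Then $b'$ is determined by the numbers $\theta_i=-b'_i$ for the rows not active at $v_0$. These are nonnegative on $D(b)$ and positive at $b$. On input $(I,i)$, let the circuit test whether $I$ is a feasible basis for $b$. If so, it outputs the slack of row $i$ at $A_I^{-1}b'_I$, as a linear form in $\theta$ with denominators cleared. Otherwise it outputs 0. Conformity of these forms is the definition of $D(b)$. Q. E. D.

THEOREM 3. *Deciding whether a polytope given by inequalities is indecomposable is NP-complete, even for the polytopes $K(u,N)$. For some constant $c>0$, it is NP-hard to distinguish $\dim\Sigma(K(u,N))=1$ from $\dim\Sigma(K(u,N))\ge\max(2,cn)$.*

PROOF: Make $b$ tight. $E(b)$ is defined by the equations $a_iA_I^{-1}b'_I=b'_i$, where $I$ is a feasible basis and row $i$ is active at its vertex. By Theorem 1(ii), $P(b)$ is indecomposable exactly when $m-n-1$ of these equations are independent. The corresponding pairs $(I,i)$ are a certificate.

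Given a Boolean formula of length $k\ge2$, let $\theta^*=(1,\dots,1)\in R^k$. The circuit reads a truth assignment and $y,y'\in\{0,1\}^k$. It outputs $y-y'$ if the assignment satisfies the formula and $y,y'$ are unit vectors. Otherwise it outputs 0. Its size is $O(k)$. The succinct cone is a ray if the formula is satisfiable, and is $R^k_+$ if not. Apply Theorem 2. Q. E. D.

Thus it is coNP-complete to decide whether the shape condition can pair a given polytope with any nonhomothetic one. For general matrices, large numbers are not needed. Variables with $y_0=1$, $y'_a=y_a$, $y_{a+1}=y_a+y'_a$ let us describe the product of $K(u,N)$ and a point using only $0,\pm1$.

Let $\mathcal P_n$ be the cone of nondecreasing submodular functions on the subsets of an $n$-set which vanish on $\emptyset$. The problem of describing its extreme rays goes back to Edmonds [18].

THEOREM 4. *Every pointed rational polyhedral cone is isomorphic to a face of some $\mathcal P_n$. For a succinct cone with a circuit of size $\gamma$, one can take $n=O(\gamma)$. Deciding whether $f(S)=\min\{u(S),N\}$ spans an extreme ray of $\mathcal P_n$ is NP-complete.*

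PROOF: The map sending $f\in\mathcal P_n$ to the polymatroid $\{x\ge0\mid x(S)\le f(S)\text{ for all }S\}$ is injective and additive, by the greedy algorithm [18]. Distinct polymatroids are not translates of each other. The function $f=\min\{u(\cdot),N\}$ goes to $K(u,N)$. We may assume $0<u_i\le N\le\sum u_i$, after lowering numbers which are too large and discarding items of weight zero.

The smallest face containing $f$ consists of those $f'\in\mathcal P_n$ with $\mu f-f'\in\mathcal P_n$ for some $\mu>0$. Each gives a weak summand of $K(u,N)$. Conversely, every weak summand is a translate of a polymatroid $K(u',N')$, with $(u',N')\in W(u,N)$. For large $\mu$ it adds to the polymatroid $K(\mu u-u',\mu N-N')$ to give $\mu K(u,N)$. So the face is isomorphic to $\Sigma(K(u,N))$, and Theorems 2 and 3 apply. The zero cone is trivially a face. Q. E. D.

Blair took NP-hardness as evidence against a simple test. For one kind of test we need no complexity assumption.

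THEOREM 5. *There is $c>0$ such that, for infinitely many $n$, some $K(u,N)\subseteq R^n$ has no degenerate basic solution, while every linear or semidefinite extended formulation of its cone $D(b)$ has size at least $2^{n^c}$.*

PROOF: Consider the multilinear polynomials of degree at most two which are nonnegative on $\{0,1\}^k$. Use as coordinates $\theta$ their values at the points with at most two ones. The value at any other point is an easily computed integer combination of these. Taking the constant 1 as $\theta^*$, we get a succinct cone with a circuit of size $k^{O(1)}$.

One of its cross-sections is a polar of the correlation polytope. That polytope needs semidefinite formulations of size $2^{\Omega(k^{2/13})}$ [19], and polarity preserves the minimum size [20]. So the same bound holds for the cone $W(u,N)$ given by Theorem 2, where $n=k^{O(1)}$.

Since $u,N$ are integral, $K(u,N+\frac12)$ has no ties, hence no degenerate basic solution. Adding the equations $u'(S)=N'$ for the ties of $(u,N)$ turns a formulation of $W(u,N+\frac12)$ into one of $W(u,N)$. Q. E. D.

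We now allow auxiliary variables, so that a polytope is given as a coordinate projection of a bounded polyhedron. These polytopes are the sets $T$, if empty $P(b^{(h)})$ are allowed: confine the auxiliary variables to a large simplex and use its barycentric coordinates as $\lambda$.

**Definitions.** Let $J=2^r$. We use variables $d_1,\dots,d_J,\tau$ and put $d_0=0$. A *succinct system* is a circuit with outputs $(i_1,\dots,i_{12},\kappa)$, where $0\le i_a\le J$ and $0\le\kappa\le7$ are integers. Each output stands for the form

$$d_{i_1}+\dots+d_{i_6}-d_{i_7}-\dots-d_{i_{12}}+\kappa\tau.$$

We require that all the forms $6\tau\pm d_i$ occur. Let $C_0$ be the cone on which all the forms are nonnegative and those with $\kappa=0$ vanish. Let $C_1$ be the face of $C_0$ on which those with $\kappa=1$ also vanish. Every nonzero member of $C_0$ has $\tau>0$.

THEOREM 6. *Given a succinct system, one can construct in polynomial time formulations with auxiliary variables of two polytopes $R_0,R_1$, such that an isomorphism from $C_0$ onto $\Sigma(R_0)$ carries $C_1$ onto $\Sigma(R_0)\cap\Sigma(R_1)$. The formulations have the same matrix, and their right-hand sides differ in one entry.*

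PROOF: Let $G$ be the polygon with vertices $(i,i^2)$ for $0\le i\le J$, and $(0,J^2)$. It has a formulation of size $O(r)$, by the folding method of [21, 22], which we recall. Let $\psi$ interpolate $x^2$ linearly between the integers, and let $G_j=\{(x,y)\mid0\le x\le2^j,\ y\ge\psi(x)\}$. For $c=2^{j-1}$, $j\ge1$, we have $\psi(x)=\psi(|x-c|)+2cx-c^2$. Since $\psi$ increases on $[0,\infty)$, $(x,y)\in G_j$ exactly when

$$x'\ge|x-c|,\quad y=y'+2cx-c^2\qquad\text{for some }(x',y')\in G_{j-1}.$$

$G_0$ has three inequalities, and $G$ is $G_r$ with $y\le J^2$ added.

A weak summand of $G$ is obtained by giving its $J$ sloping edges any nonnegative lengths. The horizontal and vertical edges then close the polygon. So $\Sigma(G)$ is parametrized linearly by the abscissas $0=\xi_0\le\xi_1\le\dots\le\xi_J$, where a vertex of abscissa $i$ moves to abscissa $\xi_i$.

Enlarge the circuit so that it also outputs, for all $a\le6<a'$ and $0\le i\le J$, the tuple with $i_a=i_{a'}=i$ and all other entries zero. These *trivial* outputs stand for the zero form, so $C_0$ and $C_1$ do not change. Apply Lemma 2 to obtain an equation $wz=M$ in $z=(z_1,\dots,z_q)$. Let $\iota_a(z)$ and $\kappa(z)$ be the linear functions which read the output numbers from their binary digits. For every 0–1 vector $z$ we have $0\le\iota_a(z)<2J$ and $0\le\kappa(z)\le7$.

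Let $Z$ be the pyramid $0\le z_i\le z_0\le1$ $(1\le i\le q)$, and let $X=G^{12}\times Z$. Write $x_a$ for the abscissa in copy $a$ of $G$. With $B=100J$, define

$$\varphi=\kappa(z)+\sum_{a=1}^{12}B^a\big(x_a-\iota_a(z)\big)+B^{13}(wz-Mz_0)-B^{13}(1-z_0),$$

$$R_\nu=X\cap\{\varphi\le\nu\},\qquad\nu=0,1.$$

These have formulations of the required kind.

Call a vertex of $X$ *coding* if $z_0=1$, $wz=M$, and $x_a=\iota_a(z)$ for all $a$. At such a vertex $(x_1,\dots,x_{12},\varphi)$ is an output, and every output arises in this way. At any other vertex with $z_0=1$, $\varphi-\kappa(z)$ is a nonzero multiple of $B$, because $|x_a-\iota_a(z)|<B$. At a vertex with $z_0=0$ we have $\varphi\le-B$. So $|\varphi|\ge93$ at every vertex which is not coding.

For the analysis, describe $R_\nu$ without auxiliary variables, by the edges of the polygons, the rows of $Z$, and the cut. This description is tight. The row $z_0\le1$ is active at the vertex coding a trivial output. The cut is active somewhere, since $\varphi$ takes values on both sides of $\nu$ on $X$. Every other row is active at a vertex with $z_0=0$.

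All vertices of $X$ with $z_0=0$ are vertices of $R_\nu$. For a right-hand side in the cone $D$ of $R_\nu$, they force each polygon to become a weak summand of $G$, say with abscissas $\xi^a_i$. They also force the rows through the apex of $Z$ to remain concurrent, so that after a translation $Z$ becomes $\tau Z$ with $\tau\ge0$. Hence Lemma 1 applies.

The right-hand side of the cut is $B^{13}+\nu$. Write its new value as $\tau B^{13}+\eta$, and put $\delta^a_i=B^a(\xi^a_i-\tau i)$, so that $\delta^a_0=0$. By Lemma 1, $\Sigma(R_\nu)$ is described by $\tau\ge0$, monotonicity of the $\xi^a$, and the following condition at every vertex $v$ of $X$:

$$\tau\varphi(v)+\sum_a\delta^a_{x_a}-\eta\quad\text{conforms to}\quad\varphi(v)-\nu.\tag{1}$$

Let $\nu=0$. The trivial outputs give $\eta=0$ and $\delta^a_i+\delta^{a'}_i=0$ for $a\le6<a'$. So there is a vector $d$ with $\delta^a=d$ for $a\le6$ and $\delta^a=-d$ for $a>6$. At the coding vertices, (1) now says exactly that $(d,\tau)\in C_0$.

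Conversely, let $(d,\tau)\in C_0$, and define $\delta$ and $\eta$ in this way. Since $|d_i|\le6\tau$ and $B>12$, the $\xi^a$ are monotone. The sum in (1) is at most $72\tau$ in absolute value. So (1) holds at every vertex which is not coding, for both values of $\nu$. This identifies $\Sigma(R_0)$ with $C_0$.

Such a point also lies in $\Sigma(R_1)$ exactly when each form conforms to $\kappa-1$. This is automatic for $\kappa\ne1$. For $\kappa=1$ it says that the form vanishes. Q. E. D.

THEOREM 7. *Deciding whether a polytope given by inequalities with auxiliary variables is indecomposable is PSPACE-complete.*

PROOF: The vertices of the polytope have polynomial encoding length. Hence it is described by inequalities each of which has polynomially bounded length [23, Theorem 10.2]. Let $A$ have as rows all nonzero integer vectors within this bound, and let $b$ be tight. Each entry of $A$ and $b$ can be computed in polynomial time by linear programming. So can each entry of the system for $E(b)$ in the proof of Theorem 3, with a zero row for each pair $(I,i)$ which does not qualify. That system has exponential size. The rank of a rational matrix is computable in space polylogarithmic in its encoding length [24]. So $\dim E(b)$ is computable in polynomial space, and Theorem 1(ii) gives membership in PSPACE.

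For hardness, take a deterministic machine using polynomial space, and an input. Give the machine a step counter and number the configurations within $\{0,\dots,J\}$. A small circuit computes a successor for each number. We arrange that *accept* and *reject* are their own successors, and that illegal numbers and exhausted counters lead to *reject*. Every number then leads to one of these two.

Join each number to its successor. This graph has two components. Add an edge from the starting configuration to *reject*. The new graph is connected exactly when the input is accepted.

Take the succinct system with forms $6\tau\pm d_i$, and $d_i-d_j$ for each edge. On $C_0$, $d$ is constant on components and zero on the component of 0. Counting $\tau$ as well, $\dim C_0$ is the number of components. By Theorem 6, $R_0$ is indecomposable exactly when the input is accepted. Q. E. D.

THEOREM 8. *Deciding whether two polytopes given by inequalities with auxiliary variables have a common summand of positive dimension is EXPTIME-complete. This holds even if the two systems differ in only one entry of the right-hand side. In particular, the problem has no polynomial-time algorithm.*

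PROOF: Small multiples of a weak summand are summands, so we may ask for a common weak summand. Describe both polytopes by one matrix $A$ of exponential size, as in the last proof, with tight $b^{(1)},b^{(2)}$. By Theorem 1, the question is whether $D(b^{(1)})\cap D(b^{(2)})$ has dimension greater than $n$. Linear programming decides this in exponential time.

For hardness we use the succinct circuit value problem [25, Chapter 20], in the following form. A network has nodes $2,\dots,J$, and node 2 is false. Each node $i\ge3$ is the NAND of two earlier nodes $j,l$, which a given circuit computes from $i$. Deciding whether node $J$ is false is EXPTIME-complete.

Take the succinct system with forms $6\tau\pm d_i$, together with

$$d_1+\tau,\qquad d_2-6d_1,\qquad d_J-6d_1,$$

and, for each node $i\ge3$ with inputs $j,l$,

$$4\tau-d_i,\qquad d_i+d_j+2\tau,\qquad d_i+d_l+2\tau,\qquad2\tau-d_i-d_j-d_l.$$

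Scale a nonzero member of $C_1$ so that $\tau=1$. Then $d_1=-1$ and $d_2=d_J=-6$. If $d_j$ or $d_l$ is $-6$, the inequalities force $d_i=4$. If $d_j=d_l=4$, they force $d_i=-6$. By induction, $d_i=4$ at true nodes and $d_i=-6$ at false nodes. So node $J$ is false. Conversely, if node $J$ is false, these values give a nonzero member of $C_1$.

By Theorem 6, $R_0$ and $R_1$ have a common summand of positive dimension exactly when node $J$ is false. The last assertion follows from the time hierarchy theorem. Q. E. D.
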